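# Crossing the Weak Minty Threshold via Multiscale Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The weak Minty condition with parameter $\rho$ is a standard structural assumption for nonconvex-nonconcave minimax problems. For $L$-Lipschitz operators, known first-order guarantees require $\rho L<1$, and this limit has been conjectured to be optimal. We settle the question, and find that the answer depends on whether the operator is bounded. Without boundedness the conjecture is true. Already at $\rho L=1$, every randomized method needs $(cLD/\varepsilon)^{d-1}$ queries, up to constants, where $D$ is the initial distance to a solution. If the operator is bounded on the feasible set, as it is on every compact domain, the limit can be crossed. We give a deterministic first-order method that handles all $\rho L\le 1+10^{-5}$ with $\tilde O(\varepsilon^{-4})$ oracle calls in any dimension, and the exponent tends to $2$ as $\rho L$ decreases to $1$. The method replaces the resolvent, which is no longer accessible, by a recursive search across length scales. Finally, we show that the range cannot be extended indefinitely: at a larger universal value of $\rho L$, problems on the unit ball need $e^{\Omega(d)}$ queries.

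## 1 Introduction

Minimax problems in adversarial training and multi-agent learning are rarely convex-concave, and without further structure they are intractable (Daskalakis et al., 2021). A widely used source of structure is the weak Minty variational inequality (MVI) of Diakonikolas et al. (2021). It allows the descent direction to point away from a solution by an amount controlled by a parameter $\rho\ge0$. For an $L$-Lipschitz operator, the scale-free measure of nonmonotonicity is $\rho L$.

Successive works have raised the admissible value of $\rho L$ from $1/8$ to $1/2$, then to about $0.63$, and then to anything below $1$ (Table 1). There is a structural reason for stopping there. The best method approximates a proximal step with stepsize larger than $\rho$, and the proximal subproblem is only guaranteed to be monotone for stepsizes up to $1/L$. Fan et al. (2024) conjectured that $1/L$ is the true limit for first-order methods; see also the discussion in Alacaoglu et al. (2024).

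Two questions remain. *Is $\rho L=1$ a barrier for every algorithm? If so, does the barrier survive on compact domains?* We show that the answer to the first is yes and the answer to the second is no.

**Table 1.** Oracle calls for an $\varepsilon$-solution under the weak MVI. The ranges for earlier work follow Alacaoglu et al. (2024, Table 1).

| | Range of $\rho L$ | Constraints | Bounded operator assumed | Oracle calls | Reference |
|---|---|---|---|---|---|
| Upper | $<1/8$ | no | no | $O(\varepsilon^{-2})$ | Diakonikolas et al. (2021) |
| Upper | $<1/2$ | yes | no | $O(\varepsilon^{-2})$ | Pethick et al. (2022) |
| Upper | $<0.63$ | no | no | $O(\varepsilon^{-2})$ | Fan et al. (2024) |
| Upper | $<1$ | yes | no | $\tilde O(\varepsilon^{-2})$ | Alacaoglu et al. (2024) |
| Upper | $\le1$ | yes | yes | $\varepsilon^{-2-o(1)}$ | **Corollary 6.4** |
| Upper | $\le1+10^{-5}$ | yes | yes | $\tilde O(\varepsilon^{-4})$ | **Theorem 6.3** |
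| Lower | $\ge1$ | none | no | $\Omega(1/\varepsilon)^{d-1}$ | **Theorem 7.1** |
| Lower | $\ge$ a universal constant | unit ball | yes | $e^{\Omega(d)}$ | **Theorem 7.3** |

Our contributions are the following.

1. We construct a first-order method with a polynomial, dimension-free guarantee for a range of $\rho L$ extending strictly beyond $1$. It needs no gradient structure and no higher-order smoothness. It only requires the operator to be bounded on the feasible set, which covers compact domains and Lipschitz objectives.
2. We prove the conjecture for unconstrained problems. At $\rho L=1$, no method is substantially better than grid search, even for gradient fields and even with access to higher derivatives.
3. We show that bounded problems also become exponentially hard at a constant value of $\rho L$. Their threshold is therefore finite and strictly larger than $1$.

## 2 Related work

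**Weak Minty.** The weak MVI is the variant of cohypomonotonicity (see Bauschke et al., 2021) that is imposed only at a solution. The closest result to ours is that of Alacaoglu et al. (2024, Cor. 3.2). With its stepsize optimized, their bound is $\tilde O\big((1-\rho L)^{-3}(LD/\varepsilon)^2\big)$, which diverges at $\rho L=1$. More recent work weakens the noise assumptions (Alacaoglu & Kim, 2026) or uses higher-order oracles in $\ell_p$ geometries (Vyas & Bullins, 2026). Under the Minty condition ($\rho=0$), Anagnostides et al. (2025) obtain a running time polynomial in $d$ and $\log(1/\varepsilon)$.

**Proximal point.** Our outer update is a relaxed form of the hyperplane step of Solodov & Svaiter (1999). Our innermost loop approximates a resolvent by iterating a contraction. This device goes back to Nemirovski (2004), and Pethick et al. (2023) combine it with relaxation for nonmonotone inclusions. We use it in their form. The search that connects these two loops is new.

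**Lower bounds.** The counterexamples of Pethick et al. (2022) and Gorbunov et al. (2023) concern specific methods. The classical cyclic-shift linear system has $\rho L=1$ and stalls Krylov methods for about $d$ steps. However, it is not a minimax problem, and $d+1$ unrestricted queries solve it. Our first lower bound follows the hidden-bump method of Nemirovski & Yudin (1983). The second adapts the hidden paths of Hirsch et al. (1989) and Rubinstein (2016), with a random-vector argument as in Carmon et al. (2020). In both cases our task is to enforce the weak MVI globally.

**Approximate isometries.** The search rests on a rigidity property in the spirit of Hyers & Ulam (1945) and Figiel (1968), who show that maps preserving distances, exactly or approximately, carry linear structure. We prove the form we need directly and make it algorithmic through matching pursuit (Mallat & Zhang, 1993).

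## 3 Setup

Given $F:\mathbb R^d\to\mathbb R^d$ and $A:\mathbb R^d\rightrightarrows\mathbb R^d$, we consider the inclusion
$$0\in Sz:=Fz+Az. \tag{1}$$
A point $z$ is an *$\varepsilon$-solution* if some $g\in Sz$ has $\|g\|\le\varepsilon$. A *pair* is an element $\xi=(z,g)$ of the graph of $S$. An oracle call evaluates $F$ once and a resolvent $J_{\eta A}=(\mathrm{id}+\eta A)^{-1}$ once.

**Example 3.1.** For $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\phi(x,y)$ with closed convex $\mathcal X,\mathcal Y$, take $F=(\nabla_x\phi,-\nabla_y\phi)$ and let $A$ be the normal cone of $\mathcal X\times\mathcal Y$. Then $J_{\eta A}$ is the projection.

**Assumption 3.2.** In problem (1):

(i) $A$ is maximally monotone.

(ii) $F$ is $L$-Lipschitz.

(iii) There is a zero $z^\star$ of $S$ such that $\langle g,z-z^\star\rangle\ge-\rho\|g\|^2$ for every pair $(z,g)$.

The upper bounds need one more condition.

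**Assumption 3.3.** $\|Fz-Fz'\|\le M$ for all $z,z'\in\operatorname{dom}A$.

**Remark 3.4.** Assumption 3.3 holds with $M=L\operatorname{diam}(\operatorname{dom}A)$ on a bounded domain. It holds with $M=2G$ if the objective $\phi$ is $G$-Lipschitz. It does not force $\rho L<1$. For example, on $\mathbb C\cong\mathbb R^2$ let
$$Fz=\frac{e^{i\varphi(|z|)}z}{\max\{1,|z|\}},\qquad\varphi(r)=\min\{\pi,\delta\log_+(1/r)\}.$$
Both assumptions hold with $A=0$, $\rho=1$ and $L=1+\delta$. Since $Fz=-z$ near the only zero, no valid constants have $\rho L<1$.

We start from $z^0\in\operatorname{dom}A$ with $\|z^0-z^\star\|\le D$, and enlarge $M$ if necessary so that $\varepsilon\le M$. Dividing $S$ by $L$ replaces $(L,\rho,M,\varepsilon)$ by $(1,\rho L,M/L,\varepsilon/L)$. The algorithm and all lemmas are therefore stated for $L=1$.

## 4 Relaxed steps along cuts

The outer iteration needs much less than a proximal step. Fix $\theta\in(0,1)$ and set $\gamma=1/(1-\theta^2)$, which is larger than $1$.

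**Definition 4.1.** A pair $(z,g)$ is a *cut* at $u\in\mathbb R^d$ if $\langle g,u-z\rangle\ge\gamma\|g\|^2$.

**Lemma 4.2.** *Suppose Assumption 3.2(iii) holds and $0<\lambda\le\gamma-\rho$. If $(z,g)$ is a cut at $u$, then*
$$\|u-\lambda g-z^\star\|^2\le\|u-z^\star\|^2-\lambda^2\|g\|^2 .$$

**Remark 4.3.** Any $z\in(\mathrm{id}+\gamma S)^{-1}u$ gives a cut with $g=(u-z)/\gamma$, and the update then interpolates between $u$ and $z$. For $\gamma>1$ we cannot expect to compute this resolvent. A cut, however, only has to satisfy one inequality, and it may lie at any distance from $u$. We will use both freedoms.

## 5 Comparing two resolvents

Fix $u$. To each pair $\xi=(z,g)$ we attach the vectors
$$p(\xi)=(1+\theta)(z-u)+g,\qquad q(\xi)=(1-\theta)(z-u)+g. \tag{2}$$
Prescribing $p$ amounts to evaluating a resolvent with stepsize $1/(1+\theta)<1$. Prescribing $q$ amounts to evaluating one with stepsize $1/(1-\theta)>1$. We write $p,q$ for the vectors of $\xi$ and $p',q'$ for those of $\xi'$.

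**Lemma 5.1.** *Suppose Assumption 3.2(i)–(ii) holds. For any two pairs $\xi,\xi'$, possibly equal:*

(i) $\|q-q'\|\le\|p-p'\|$.

(ii) *$\xi$ is a cut at $u$ if and only if $(1+\theta)\|q\|\le(1-\theta)\|p\|$.*

(iii) *If neither pair is a cut at $u$, then*
$$\langle q,q'\rangle\ge\langle p,p'\rangle-2\theta\big(\|p\|^2+\|p'\|^2\big). \tag{3}$$

Thus $p\mapsto q$ is nonexpansive, and a cut is a point whose norm it shrinks by a definite factor. To evaluate the map near a target $\hat p$, start from $w^0=z^0$ and iterate
$$
\begin{aligned}
w^{t+1}&=J_{A/(1+\theta)}\Big(u+\frac{\hat p-Fw^t}{1+\theta}\Big),\\
g^{t+1}&=\hat p-(1+\theta)(w^{t+1}-u)+Fw^{t+1}-Fw^t .
\end{aligned}\tag{4}
$$

**Lemma 5.2.** *Suppose Assumptions 3.2(i)–(ii) and 3.3 hold, and let $0<\tau\le M/2$.*

(i) *After $O(\theta^{-1}\log(M/\tau))$ steps, (4) yields a pair with $\|p-\hat p\|\le\tau$. We denote it by $\mathrm{Fine}(\hat p)$.*

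(ii) *One step of (4), with $(\theta,\hat p)$ replaced by $(-\theta,\hat q)$, yields a pair with $\|q-\hat q\|\le M$. We denote it by $\mathrm{Coarse}(\hat q)$.*

We can therefore control $p$ at every scale, but $q$ only at scales well above $M$. The next section carries the control of $q$ down to small scales.

## 6 Convergence beyond the threshold

Suppose that no cut is ever seen, and ignore the error term in (3). Then $p\mapsto q$ never decreases inner products. Such a map may fold space, as the absolute value does. If its values surround the origin, however, the inequalities must be equalities and the map behaves like a linear isometry. A linear map that can be inverted at one scale can be inverted at every other scale.

With the error term, this argument lets us descend by a factor $K$ of order $1/\theta$ at a time. A few steps of matching pursuit at each scale keep the errors from accumulating. At the smallest scale we steer $q$ in the direction opposite to its value at $p\approx0$. This contradicts (3), so a cut must have appeared along the way.

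---

**Algorithm 1** Multiscale search ($L=1$)

**Require:** $z^0\in\operatorname{dom}A$, $\varepsilon\in(0,M]$, and $\delta\in(0,\delta_0]$ where $\delta_0=10^{-5}$.

Set $\theta=\sqrt{10\delta/9}$, $K=1/(75\theta)$, $\lambda=\delta/9$, $\tau=\theta\varepsilon/4$ and $u=z^0$.

**Repeat** the following *round*:

1. Let $\xi_0=\mathrm{Fine}(0)$, with vectors $p_0,q_0$, and let $r_0=\|q_0\|/(4\theta)$.
2. Run $\mathrm{Probe}(r_0,-q_0/\|q_0\|)$.

**Interruption rule.** Test each pair $(z,g)$ as soon as Fine or Coarse returns it. If $\|g\|\le\varepsilon$, stop and output $z$. Otherwise, if the pair is a cut at $u$, set $u\leftarrow u-\lambda g$ and start a new round.

**$\mathrm{Probe}(r,y)$**, for a unit vector $y$:

1. If $r\ge20M$, return $\mathrm{Coarse}(0.9\,ry)$.
2. Compute $P=\mathrm{Pursue}(Kr,y)$ and $P'=\mathrm{Pursue}(Kr,-y)$.
3. Return $\mathrm{Fine}\big((1-6\theta)\,rP/\|P\|\big)$.

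**$\mathrm{Pursue}(R,y)$:**

1. Set $e=y$ and $P=0$.
2. Repeat 8 times, stopping early if $e=0$: let $\xi=\mathrm{Probe}(R,e/\|e\|)$ and $a=0.8\|e\|$, then set $e\leftarrow e-a\,q(\xi)/R$ and $P\leftarrow P+a\,p(\xi)/R$.
3. Return $P$.

---

The parameters satisfy $\theta\le1/300$ and $K=4\sqrt{\delta_0/\delta}\ge4$. The value $P'$ is never used, but computing it matters. Either that computation is interrupted, or it certifies that $P$ is long.

**Lemma 6.1.** *Suppose Assumptions 3.2(i)–(ii) and 3.3 hold. Consider a call $\mathrm{Probe}(r,y)$ made in Algorithm 1. The call is well defined, and unless it is interrupted it returns a pair with*
$$\|p\|\le r,\qquad\|q\|\le r,\qquad\langle q,y\rangle\ge0.8\,r. \tag{5}$$

The recursion has branching factor 16, so its cost is governed by
$$\alpha(\delta):=\frac{\log16}{\log K}=\frac{8}{4+\log_2(\delta_0/\delta)}\in(0,2].$$

**Lemma 6.2.** *Under the same assumptions, every round is interrupted after $O\big((M/\varepsilon)^{\alpha(\delta)}\big)$ calls to Fine and Coarse.*

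Neither lemma uses the weak MVI. It is needed only to bound the number of rounds through Lemma 4.2.

**Theorem 6.3 (Beyond $1/L$).** *Suppose Assumptions 3.2 and 3.3 hold with $\rho L\le1+\delta$ for some $\delta\in(0,10^{-5}]$. Then Algorithm 1, applied to the normalized problem, outputs an $\varepsilon$-solution after*
$$O\left(\delta^{-5/2}\Big(1+\frac{LD}{\varepsilon}\Big)^2\Big(\frac M\varepsilon\Big)^{\alpha(\delta)}\log\frac{M}{\delta\varepsilon}\right)$$
*oracle calls, with a universal implied constant. In particular, $\tilde O(\varepsilon^{-4})$ calls suffice whenever $\rho L\le1+10^{-5}$.*

**Corollary 6.4 (At $1/L$).** *Suppose Assumptions 3.2 and 3.3 hold with $\rho L\le1$, and let $\ell=\log_2(M/\varepsilon)$. With $\delta=\delta_02^{-\sqrt\ell}$, Algorithm 1 uses at most $(1+LD/\varepsilon)^2\,2^{O(1+\sqrt\ell)}$ oracle calls.*

**Remark 6.5.** Corollary 6.4 is uniform over $\rho L\in[0,1]$. For bounded problems, the factor $(1-\rho L)^{-3}$ in the bound of Alacaoglu et al. (2024) can thus be replaced by one that is subpolynomial in $M/\varepsilon$.

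## 7 Lower bounds

Theorem 6.3 restricts both the size of $F$ and the size of $\rho L$. We now show that neither restriction can be removed.

**Unbounded operators.** The scalar operator $x\mapsto\max\{|x|,1\}$ satisfies the weak Minty inequality at the origin with $\rho L=1$, although it has no zero. After adding coordinates on which the operator does not depend, every point of a hyperplane looks like a weak Minty solution. We hide a true solution at one of these points.

**Theorem 7.1.** *Let $d\ge2$ and $L,D,\varepsilon>0$. There is a finite family of functions $f:\mathbb R^d\to\mathbb R$ for which $F=\nabla f$ and $A=0$ satisfy Assumption 3.2 with $\rho=1/L$ and $\|z^\star\|\le D$, with the following property. If a randomized method makes at most $n$ queries and finds an $\varepsilon$-solution of each member with probability at least $1/2$, then*
$$n\ge\frac12\Big(\frac{LD}{17\varepsilon}\Big)^{d-1}-1 .$$
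*This holds even if each query returns the value of $f$ and all derivatives that exist at the query point.*

**Remark 7.2.** The same bound holds for the minimax objectives $\phi(x,y)=f(x)-\frac L2\|y\|^2$. Together with Alacaoglu et al. (2024), this places the unconstrained threshold exactly at $\rho L=1$, with the endpoint on the hard side. The bound is nearly tight, since an $(\varepsilon/L)$-net of the ball of radius $D$ contains an $\varepsilon$-solution and needs at most $(1+2LD/\varepsilon)^d$ points.

**Bounded operators.** On a compact domain the instances above have easy solutions on the boundary. Hardness returns for larger $\rho L$ through a different construction.

**Theorem 7.3.** *There are universal constants $L_0,c,d_0>0$ such that the following holds for $d\ge d_0$. Let $A$ be the normal cone of the unit ball in $\mathbb R^d$. Suppose a randomized method finds a $\frac1{80}$-solution with probability at least $1/2$ for every $F$ satisfying Assumption 3.2 with $L=L_0$ and $\rho=80$. Then it makes at least $e^{cd}$ evaluations of $F$ in the worst case.*

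## 8 Conclusion & limitations

The value $\rho L=1$ is the exact limit of tractability for unconstrained weak Minty problems. For bounded operators the limit is finite and strictly larger. We have not determined its value, and the gap between Theorems 6.3 and 7.3 is wide. The constant $10^{-5}$ is not optimized, and Algorithm 1 is meant to establish what is possible rather than to be used in practice.

We do not know whether the factor $(M/\varepsilon)^{\alpha(\delta)}$ is necessary. The operators in Theorem 7.3 are not built from a minimax objective, so bounded minimax problems may admit a larger range. Stochastic feedback is also left open.

# Appendix

## A Preliminaries

We use two standard facts.

- If $A$ is maximally monotone and $\eta>0$, then $J_{\eta A}$ is single-valued, nonexpansive and defined everywhere, with values in $\operatorname{dom}A$ (Minty, 1962).
- If $v$ is uniform on the unit sphere of $\mathbb R^d$, $\|w\|\le1$ and $0<t\le1/2$, then (Ball, 1997, Lemma 2.2)
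$$\Pr[\langle w,v\rangle>t]\le e^{-dt^2/2}. \tag{6}$$

## B Proofs for Section 4 (Relaxed steps along cuts)

**Proof of Lemma 4.2.** Adding the cut inequality and the weak MVI gives
$$\langle g,u-z^\star\rangle\ge(\gamma-\rho)\|g\|^2\ge\lambda\|g\|^2 .$$
Substitute this into $\|u-\lambda g-z^\star\|^2=\|u-z^\star\|^2-2\lambda\langle g,u-z^\star\rangle+\lambda^2\|g\|^2$. ∎

## C Proofs for Section 5 (Comparing two resolvents)

**Proof of Lemma 5.1.** (i) This is the usual Cayley transform computation for the monotone operator $\mathrm{id}+S$. Write $\Delta z=z-z'$ and $\Delta g=g-g'$. Since $A$ is monotone and $F$ is $1$-Lipschitz, $\langle\Delta g,\Delta z\rangle\ge-\|\Delta z\|^2$. Hence
$$\|p-p'\|^2-\|q-q'\|^2=4\theta\langle\Delta z+\Delta g,\Delta z\rangle\ge0 .$$

(ii) From (2),
$$
\begin{aligned}
(1+\theta)q&=(1-\theta^2)(z-u)+(1+\theta)g,\\
(1-\theta)p&=(1-\theta^2)(z-u)+(1-\theta)g .
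\end{aligned}\tag{7}
$$
Therefore
$$(1+\theta)^2\|q\|^2-(1-\theta)^2\|p\|^2=4\theta\big(\|g\|^2-(1-\theta^2)\langle g,u-z\rangle\big).$$
The right side is nonpositive exactly when $\xi$ is a cut.

(iii) By (ii), a pair that is not a cut satisfies $\|q\|^2\ge\big(\frac{1-\theta}{1+\theta}\big)^2\|p\|^2\ge(1-4\theta)\|p\|^2$. Combining this with (i),
$$
\begin{aligned}
2\langle q,q'\rangle&=\|q\|^2+\|q'\|^2-\|q-q'\|^2\\
&\ge(1-4\theta)\big(\|p\|^2+\|p'\|^2\big)-\|p-p'\|^2\\
&=2\langle p,p'\rangle-4\theta\big(\|p\|^2+\|p'\|^2\big).\qquad∎
\end{aligned}
$$

**Proof of Lemma 5.2.** By the definition of the resolvent,
$$\hat p-Fw^t-(1+\theta)(w^{t+1}-u)\in Aw^{t+1}.$$
So $(w^{t+1},g^{t+1})$ lies exactly on the graph of $S$, and its vector $p$ equals $\hat p+Fw^{t+1}-Fw^t$.

Let $E_t=\|Fw^{t+1}-Fw^t\|$. Since $w^0,w^1\in\operatorname{dom}A$, we have $E_0\le M$. For $t\ge1$, Lipschitz continuity of $F$ and nonexpansiveness of the resolvent give
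$$E_t\le\|w^{t+1}-w^t\|\le E_{t-1}/(1+\theta).$$
Thus $E_t\le M(1+\theta)^{-t}$, which proves (i).

With $(-\theta,\hat q)$ in place of $(\theta,\hat p)$, the first step gives a pair with $q=\hat q+Fw^1-Fw^0$. This proves (ii). ∎

## D Proofs for Section 6 (Convergence beyond the threshold)

Consider a round that is not interrupted at $\xi_0=(z_0,g_0)$. Then $\|g_0\|>\varepsilon$ and $\|p_0\|\le\tau=\theta\varepsilon/4$. Subtracting the identities in (7) gives $(1+\theta)q_0=2\theta g_0+(1-\theta)p_0$, so $\|q_0\|>\theta\varepsilon$. Consequently
$$r_0>\varepsilon/4,\qquad\|p_0\|\le\tau\le\theta r_0,\qquad\|q_0\|=4\theta r_0. \tag{8}$$
Every call to Probe in this round has $r\ge r_0$. Until the round is interrupted, no returned pair is a cut, so (3) applies to any two returned pairs.

**Proof of Lemma 6.1.** We use induction on the smallest $j\ge0$ with $K^jr\ge20M$.

*Base case.* If $r\ge20M$, Lemma 5.2(ii) gives $\|q-0.9ry\|\le0.05r$. Hence $\|q\|\le0.95r$ and $\langle q,y\rangle\ge0.85r$. Since the pair is not a cut, Lemma 5.1(ii) gives $\|p\|\le\frac{301}{299}\|q\|\le r$.

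*The pursuits.* Now let $r<20M$ and $R=Kr$, and suppose both pursuits finish without interruption. By the induction hypothesis, each pursuit step satisfies
$$\|e-aq/R\|^2\le\|e\|^2-1.6\,a\|e\|+a^2=0.36\|e\|^2 .$$
So $\|e\|$ shrinks by a factor of at least $0.6$ per step. Let $a_i,p_i,q_i$ be the weights and vectors of the first pursuit, and write
$$P=\sum_ia_ip_i/R,\qquad Q=\sum_ia_iq_i/R .$$
Then
$$\sum_ia_i\le\frac{0.8}{1-0.6}=2,\qquad\|Q-y\|\le0.6^8<0.0168 . \tag{9}$$
Define $Q'$ in the same way from the second pursuit. Its weights also sum to at most $2$, and $\|Q'+y\|<0.0168$.

*The vector $P$ is long.* All pairs used in the two pursuits have $\|p\|\le R$, and all weights are nonnegative. Summing (3) with these weights gives
$$\langle P,P'\rangle\le\langle Q,Q'\rangle+16\theta,\qquad\|P'\|^2\le\|Q'\|^2+16\theta .$$
Since $\|P+P'\|^2\ge0$ and $\theta\le1/300$,
$$
\begin{aligned}
\|P\|^2&\ge-2\langle P,P'\rangle-\|P'\|^2\\
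&\ge\|Q\|^2-\|Q+Q'\|^2-48\theta\\
&\ge0.9832^2-0.0336^2-0.16>0.805 .
\end{aligned}
$$
Thus $\|P\|\ge0.897$. In particular, step 3 of Probe is well defined.

*The returned pair.* Let $p,q$ belong to the pair from step 3, and suppose it causes no interruption. By (8), $\tau\le\theta r$. Hence
$$\|p\|\le(1-5\theta)r,\qquad\langle p,P\rangle\ge(1-7\theta)\,r\|P\| .$$
Lemma 5.1(i) and (8) give $\|q\|\le\|p\|+\|p_0\|+\|q_0\|\le r$.

Apply (3) to this pair and each pair of the first pursuit, and sum with weights $a_i/R$. This yields
$$\langle q,Q\rangle\ge\langle p,P\rangle-4\theta\,\frac{r^2+R^2}{R}=\langle p,P\rangle-4\theta\Big(K+\frac1K\Big)r .$$
We have $4\theta K=4/75$ and $4\theta/K\le1/300$. Using (9) and $\|q\|\le r$,
$$\frac{\langle q,y\rangle}{r}\ge\frac{293}{300}\cdot0.897-\frac4{75}-\frac1{300}-0.0168>0.802 .$$
This proves (5). ∎

**Proof of Lemma 6.2.** We may assume that the round is not interrupted at $\xi_0$. Let $J\ge0$ be the smallest integer with $K^Jr_0\ge20M$. From (8), $\varepsilon\le M$ and $K^{\alpha(\delta)}=16$, we get
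$$16^J\le16\,(80M/\varepsilon)^{\alpha(\delta)}.$$
Each call to Probe makes at most 16 recursive calls and one direct call to Fine or Coarse. The round therefore makes at most $1+\sum_{j=0}^J16^j$ calls to Fine and Coarse. Since $\alpha(\delta)\le2$, this is $O((M/\varepsilon)^{\alpha(\delta)})$.

Suppose the round finishes without interruption. By Lemma 6.1 and (8), the outermost call returns a pair with $\|p\|\le r_0$ and
$$\langle q,q_0\rangle\le-0.8\,r_0\|q_0\|=-3.2\,\theta r_0^2 .$$
On the other hand, (3) and (8) give
$$\langle q,q_0\rangle\ge-\theta r_0^2-2\theta(1+\theta^2)r_0^2>-3.1\,\theta r_0^2 .$$
This is a contradiction. ∎

**Proof of Theorem 6.3.** Normalize to $L=1$. Then
$$\gamma-\rho\ge(1+\theta^2)-(1+\delta)=\delta/9=\lambda .$$
By Lemma 6.2, each round either outputs an $\varepsilon$-solution or finds a cut with $\|g\|>\varepsilon$. In the second case, Lemma 4.2 shows that $\|u-z^\star\|^2$ decreases by more than $\lambda^2\varepsilon^2$. There are therefore at most $1+81D^2/(\delta\varepsilon)^2$ rounds.

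Each round makes $O((M/\varepsilon)^{\alpha(\delta)})$ calls to Fine and Coarse. By Lemma 5.2, each of these costs $O\big(\delta^{-1/2}\log(M/(\delta\varepsilon))\big)$ oracle calls. Multiplying the three bounds and undoing the normalization gives the claim. ∎

**Proof of Corollary 6.4.** For the stated $\delta$ we have $\alpha(\delta)=8/(4+\sqrt\ell)$, so $(M/\varepsilon)^{\alpha(\delta)}\le2^{8\sqrt\ell}$. Moreover $\delta^{-5/2}=O(2^{2.5\sqrt\ell})$ and $\log(M/(\delta\varepsilon))=O(1+\ell)$. Substitute these into Theorem 6.3. ∎

## E Proofs for Section 7 (Lower bounds)

**Proof of Theorem 7.1.** *Construction.* Write $z=(x,w)\in\mathbb R\times\mathbb R^{d-1}$. Define
$$\chi(x)=\int_{-\infty}^x(1-|t|)_+\,dt,\qquad
s(w)=\begin{cases}\|w\|^2/8,&\|w\|\le2,\\1-(4-\|w\|)^2/8,&2\le\|w\|\le4,\\1,&\|w\|\ge4.\end{cases}$$
Both functions take values in $[0,1]$. The function $s$ is continuously differentiable, and differentiating each piece gives
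$$\langle\nabla s(w),w\rangle\ge0,\qquad\|\nabla s\|^2\le s/2,\qquad\|\nabla^2s\|\le1/4\ \text{ a.e.}$$
Let $\psi(x,w)=\frac12x|x|+\chi(x)s(w)$. Its gradient is
$$\partial_x\psi=|x|+(1-|x|)_+\,s(w),\qquad\nabla_w\psi=\chi(x)\nabla s(w),$$
and it vanishes at the origin.

*Smoothness.* The gradient is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. For $|x|>1$ the Hessian is block diagonal with blocks $\pm1$ and $\chi\nabla^2s$, so its norm is at most $1$. For $0<|x|<1$, its quadratic form at $(a,b)\in\mathbb R\times\mathbb R^{d-1}$ has absolute value at most
$$(1-s)a^2+2|a|\,\|\nabla s\|\,\|b\|+\tfrac14\|b\|^2\le(1-s)a^2+\big(sa^2+\tfrac12\|b\|^2\big)+\tfrac14\|b\|^2 .$$
This is at most $a^2+\|b\|^2$. Hence $\nabla\psi$ is $1$-Lipschitz.

*Weak MVI.* Since $\partial_x\psi\ge|x|$ and $\langle\nabla_w\psi,w\rangle\ge0$,
$$\langle\nabla\psi(z),z\rangle\ge-|x|\,\partial_x\psi\ge-\|\nabla\psi(z)\|^2 .$$

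*Hiding the solution.* Let $\mathcal C$ be a maximal $(17\varepsilon/L)$-separated subset of the ball of radius $D$ in $\mathbb R^{d-1}$. Balls of radius $17\varepsilon/L$ around its points cover that ball, so $|\mathcal C|\ge(LD/(17\varepsilon))^{d-1}$. For $b\in\mathcal C$ set
$$f_b(x,w)=\frac{4\varepsilon^2}{L}\,\psi\Big(\frac{Lx}{2\varepsilon},\frac{L(w-b)}{2\varepsilon}\Big).$$
By scaling, $\nabla f_b$ satisfies Assumption 3.2 with $\rho=1/L$ and $z^\star=(0,b)$.

The closed cylinders $Z_b=\{(x,w):\|w-b\|\le8\varepsilon/L\}$ are pairwise disjoint. Outside $Z_b$, the function $f_b$ equals the function $\bar f$ obtained by replacing $s$ with $1$. This function does not depend on $b$, and $\|\nabla\bar f\|\ge2\varepsilon$ everywhere.

Fix the method's random seed and run it on $\bar f$ for at most $n$ queries. The queries and the output meet at most $n+1$ cylinders. For every other $b$, the run on $f_b$ is identical and its output is not an $\varepsilon$-solution. The success probability for uniformly random $b$ is therefore at most $(n+1)/|\mathcal C|$. It must be at least $1/2$, which proves the bound. ∎

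**Proof of Theorem 7.3.** *Construction.* Let $h=1/40$. Call unit vectors $v_0,\dots,v_m$ *admissible* if $|\langle v_i,v_j\rangle|\le h$ for all $i\ne j$. Given such vectors, let $\kappa:\mathbb R\to\mathbb R^d$ be the piecewise linear path with $\kappa(i)=v_i$, extended as a constant on each side of $[0,m]$. It is $2$-Lipschitz. Let $r(z)$ be the distance from $z$ to the path.

If $z$ is at distance less than $4h$ from the segment $[v_i,v_{i+1}]$, then
$$\max\{\langle z,v_i\rangle,\langle z,v_{i+1}\rangle\}\ge\tfrac12-5h=\tfrac38,\qquad\langle z,v_j\rangle\le5h=\tfrac18\quad(j\ne i,i+1). \tag{10}$$
On the open tube $\{r<4h\}$ define
$$\omega_j(z)=\big(\langle z,v_j\rangle-\tfrac14\big)_+,\qquad t(z)=\frac{\sum_jj\,\omega_j(z)}{\sum_j\omega_j(z)} .$$
By (10), locally $t=i+\omega_{i+1}/(\omega_i+\omega_{i+1})$, with denominator at least $1/8$. So $t$ is locally $8$-Lipschitz.

Let $\sigma(r)$ equal $2$ for $r\le h$ and $-2$ for $r\ge2h$. Let $\beta(r)$ equal $1$ for $r\le2h$ and $0$ for $r\ge3h$. Interpolate both linearly in between. Define $Tz=v_0$ when $r(z)\ge3h$, and on the tube set
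$$Tz=\big(1-\beta(r(z))\big)v_0+\beta(r(z))\,\kappa\big(t(z)+\sigma(r(z))\big).$$
The two definitions agree where both apply. The map $T$ takes values in the unit ball. It is locally Lipschitz with a universal constant, and hence globally Lipschitz with that constant. So $F_m:=\mathrm{id}-T$ is $L_0$-Lipschitz for a universal $L_0$. Moreover $F_mv_m=0$.

*Weak MVI.* We first show that
$$\|F_mz\|\ge\min\{h,\|z-v_m\|\}\qquad\text{for all }z. \tag{11}$$
If $h\le r(z)\le2h$ or $r(z)\ge3h$, then $Tz$ lies on the path, so $\|F_mz\|\ge r(z)\ge h$.

In the remaining cases, let $j$ maximize $\omega_j(z)$. Then $|t(z)-j|\le1/2$ and $\langle z,v_j\rangle\ge3/8$. Whenever $Tz$ is a convex combination of vectors other than $v_j$, we get $\|F_mz\|\ge\langle z-Tz,v_j\rangle\ge3/8-h\ge h$.

- If $r(z)<h$, then $Tz=\kappa(t(z)+2)$. This is such a combination unless $j=m$, in which case $F_mz=z-v_m$.
- If $2h<r(z)<3h$, then $Tz$ lies between $v_0$ and $\kappa(t(z)-2)$. This is such a combination unless $j=0$, in which case $Tz=v_0$ lies on the path.

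This proves (11).

For $\|z\|\le1$, every $g\in Sz$ has the form $F_mz+\mu z$ with $\mu\ge0$, where $\mu>0$ only if $\|z\|=1$. In that case $\langle F_mz,z\rangle\ge0$, because $\|Tz\|\le1$. Since $\|z-v_m\|\le2$, we obtain
$$\|g\|\ge\|F_mz\|\ge\tfrac h2\|z-v_m\| .$$
By Cauchy–Schwarz, the weak MVI holds at $z^\star=v_m$ with $\rho=2/h=80$. By (11), every $\frac1{80}$-solution has $\|z-v_m\|\le\frac1{80}$, and hence $\langle z,v_m\rangle>1/4$.

*Locality.* Let $k+2\le m$, and suppose that $\|z\|>2$ or that $\langle z,v_j\rangle\le1/4$ for all $j>k$. We claim that $F_mz=F_{k+2}z$, where $F_{k+2}$ is built from $v_0,\dots,v_{k+2}$.

If $\|z\|>2$, both equal $z-v_0$. Otherwise, by (10), only segments $[v_i,v_{i+1}]$ with $i\le k$ can be at distance less than $4h$ from $z$. So $\min\{r(z),4h\}$ is the same for both operators. Inside the tube, $t(z)\le k$ is also the same for both, and $\kappa$ is evaluated at a parameter of at most $k+2$. This proves the claim.

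*Counting queries.* Consider a method that makes $n\le e^{d/10^4}$ queries, and regard its output as query number $n+1$. Let $m=2n+1$, and draw $v_0,\dots,v_m$ independently and uniformly from the sphere. The hard instance is $F_m$ if these vectors are admissible, and any fixed valid instance otherwise.

Simulate the method by answering its $i$-th query $z_i$ with $F_{2i}z_i$, or with $0$ if $v_0,\dots,v_{2i}$ are not admissible. In this simulation, $z_i$ is independent of $v_j$ for $j>2i-2$. Let $\mathcal E$ be the event that both of the following hold:

- the vectors $v_0,\dots,v_m$ are admissible;
- for all $i\le n+1$ and $j>2i-2$, either $\|z_i\|>2$ or $\langle z_i,v_j\rangle\le1/4$.

By (6) and a union bound,
$$\Pr[\mathcal E^c]\le(m+1)^2e^{-d/3200}+(n+1)\,m\,e^{-d/128},$$
which is below $1/2$ for all sufficiently large $d$.

On $\mathcal E$, locality and induction on $i$ show that the simulation coincides with the true run on $F_m$. Since $m>2n$, the output satisfies $\|z\|>2$ or $\langle z,v_m\rangle\le1/4$, so it is not a $\frac1{80}$-solution. The method therefore succeeds with probability below $1/2$ on some valid instance. ∎
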